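# Adaptive Elastic Net GMM with Fewer Moments than Parameters: The Oracle Property and a Sharp Threshold for Generic Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Caner and Zhang (2014) obtain the oracle property of adaptive elastic net GMM when the number $q$ of moment conditions is at least the number $p$ of parameters. This paper asks how many moments are really needed. The data are iid, the moment functions are nonlinear and smooth with subexponential tails, and $s$ coefficients are nonzero, each of size at least $\eta$. We change the preliminary estimator and the weight matrix, at the price of a combinatorial search. If the moments separate the true parameter from the other $s$-sparse vectors, the new estimator selects the true model and has the efficient GMM limit, provided that $q$, $s^2$ and $s\log p$ are $o(n)$ and $\rho=n\eta^2/\log p\to\infty$. Suppose further that $p\ge sn^c$, $s\le n^{1/2-c}$ and $\eta\le s^{-1/2}$. For generic designs, meaning random designs that satisfy a small-ball condition, the oracle property then holds whenever
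$$(1+\epsilon)\Big(s+\frac{2s\log(p/s)}{\log\rho}\Big)\le q=o(n).$$
Lower bounds in Gaussian moment models show that $1+\epsilon$ cannot be replaced by $1-\epsilon$ and that $q=o(n)$ cannot be relaxed.

**Keywords:** Penalized estimators; Oracle property; GMM; Order condition; Many moments

## 1 Introduction

The generalized method of moments (GMM) of Hansen (1982) starts from the order condition that there be at least as many moments as parameters. This is demanding when a structural equation has many candidate endogenous variables, because valid instruments are scarce. If only $s$ of the $p$ coefficients are nonzero, an oracle who knows their positions needs only $s$ moments. We study how many more are needed to imitate that oracle.

Penalized methods such as SCAD (Fan and Li 2001) and the adaptive elastic net (Zou and Zhang 2009) imitate the oracle in least squares. They find the zero coefficients and estimate the others as if the zeros were known. Caner (2009) brings penalization to GMM, and Caner and Zhang (2014, Theorems 3 and 4) give the oracle property of adaptive elastic net GMM with diverging dimensions. They assume $p\le q=o(n)$, a Jacobian of rank $p$, and a smallest nonzero coefficient $\eta\gg\sqrt{q/n}$. They also need the efficient weight matrix to converge in Frobenius norm. The mean squared Frobenius error of a well conditioned sample covariance matrix is at least of order $q^2/n$, so their range is in effect $p\le q=o(\sqrt n)$.

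We extend this range at both ends, for iid data and smooth moment functions with subexponential tails. There are three results.

(i) A modified adaptive elastic net has the oracle property if the moments separate the true parameter from the other $s$-sparse vectors. The rate conditions are that $q$, $s^2$ and $s\log p$ are $o(n)$ and that $\eta\gg\sqrt{\log p/n}$. Thus $p$ may exceed both $q$ and $n$.

(ii) In the regime stated in the abstract, generic nonlinear designs provide enough separation once $q$ exceeds
$$q^*=s+\frac{2s\log(p/s)}{\log(n\eta^2/\log p)}$$
by a factor $1+\epsilon$. The number $q^*$ can be smaller than $2s$.

(iii) In Gaussian minimum distance models, no well conditioned choice of moments permits consistent selection below $(1-\epsilon)q^*$. When the covariance is unknown and $q/n$ stays away from zero, no estimator has the oracle limit.

Several earlier papers allow $p$ to be large. Fan and Liao (2014) prove an oracle property with $p\gg n$, using two moments for each regressor. Chang, Tang and Wu (2018) observe that $s\le q=o(\sqrt n)$ can suffice for penalized empirical likelihood to have a sparse consistent *local* minimizer. They handle larger $q$ by discarding most of the moments. Result (iii) shows that below $q^*$ the data cannot in general tell which local solution is the right one.

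Gautier and Rose (2011) and Belloni et al. (2018) give estimation rates and confidence sets under sensitivity or restricted eigenvalue conditions. If all $2s$-column submatrices of the Jacobian have singular values between two positive constants, then $q$ must be at least of order $s\log(p/s)$ (Foucart and Rauhut 2013, Chapter 10). This is of larger order than $q^*$. Pfister and Peters (2022) identify sparse effects with few instruments in linear models of fixed dimension, and they raise the nonlinear case as a question. We know of no earlier sharp threshold on the number of moments for the oracle property in GMM.

The form of $q^*$ has precedents in compressed sensing, where the design is linear and known. See Wainwright (2009) and Rahnama Rad (2011) for orders of magnitude, Reeves, Xu and Zadik (2019) for the constant 2 with binary signals, and Wu and Verdú (2010) for the cost of real coefficients. Our covering argument is of the kind used for probabilistic embeddings (Barański, Gutman and Śpiewak 2023).

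The estimator also borrows several devices. Choosing the smallest model that passes an overidentification test follows Andrews and Lu (2001) and Pfister and Peters (2022). Split-sample instruments follow Angrist and Krueger (1995), and the bound on the scores follows Candès and Tao (2007). Our comparison of two sparse stationary points is related to Zhang and Zhang (2012). The new difficulty is to obtain exact selection and efficiency with nonlinear moments, an estimated Jacobian and weight, and no lower bound on the $2s$-sparse eigenvalues.

Section 2 describes the model and the estimator, and Section 3 gives the asymptotic results. Section 4 applies them to nonlinear instrumental variables. Section 5 concludes. Proofs are in the Appendix.

## 2 Model

Let $X_1,\dots,X_n$ be iid copies of $X$, and let $g(X,\beta)\in\mathbb R^q$ be a known function on $B=[-a,a]^p$, where $a\ge4$ is fixed and $p\ge3$. The dimensions, the function $g$ and the law of $X$ may depend on $n$. Write $m(\beta)=Eg(X,\beta)$. The true value satisfies
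$$m(\beta_0)=0,\qquad \|\beta_0\|_\infty\le a/2 .$$
Its support $A$ and the size $s=|A|\ge1$ are unknown. Let $\eta>0$ be a lower bound for $\min_{j\in A}|\beta_{0j}|$.

Put $D(X,\beta)=\partial g(X,\beta)/\partial\beta'$, $G(\beta)=ED(X,\beta)$, $G=G(\beta_0)$ and $\Omega=Eg(X,\beta_0)g(X,\beta_0)'$. An index set used as a subscript selects entries of a vector or columns of a $q\times p$ matrix. Efficient GMM with $A$ known and all $q$ moments has information matrix
$$\Sigma_A=G_A'\Omega^{-1}G_A .$$

A vector is $k$-sparse if it has at most $k$ nonzero entries, and $B_k$ is the set of $k$-sparse points of $B$. The Euclidean and operator norms are $\|\cdot\|$. For a matrix $F$, $\|F\|_*$ is the supremum of $\|Fv\|$ over $2s$-sparse unit vectors $v$. Finally, $\|Z\|_{\psi_1}=\inf\{t>0:Ee^{|Z|/t}\le2\}$, and "w.p.a.1" means with probability approaching one.

### 2.1 The Estimators

Take a tuning sequence $M\to\infty$. Split the sample into blocks $I_1,I_2$ of size $n_0=\lceil n/M\rceil$ and a main block $I_3$ containing the rest. Let $\bar g_k$ and $\bar D_k$ be the averages of $g$ and $D$ over $I_k$. The parameter values that pass an overidentification test on block $k$ form the set
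$$\mathcal C_k=\{\beta\in B:\|\bar g_k(\beta)\|\le M\sqrt{q/n}\}.$$

**Step 1.** Let $\tilde\beta$ be a sparsest point of $\mathcal C_1$.

**Step 2.** With $\tilde g_i=g(X_i,\tilde\beta)$, put
$$\hat G=\bar D_2(\tilde\beta),\qquad \hat\Omega=\frac1{n_0}\sum_{i\in I_2}\tilde g_i\tilde g_i'\,1\{\|\tilde g_i\|^4\le n_0q\},\qquad \hat H=\hat\Omega^{-1}\hat G .$$
Define the $p$-vector of scores $S(\beta)=\hat H'\bar g_3(\beta)$.

**Step 3.** Let $\check\beta$ be a sparsest solution of
$$\beta\in\mathcal C_3,\qquad S_j(\beta)=0\ \text{ whenever }\beta_j\ne0,\qquad \|S(\beta)\|_\infty\le\tau:=M\sqrt{\log p/n}.\tag{1}$$

**Step 4.** Let $\hat A$ be the support of $\check\beta$. Put $\hat\Sigma=\hat G_{\hat A}'\hat\Omega^{-1}\hat G_{\hat A}$, $W_n=\hat H_{\hat A}\hat\Sigma^{-1}\hat H_{\hat A}'$ and $\hat w_j=|\check\beta_j|^{-\gamma}$, with $\gamma>0$ fixed. For $\lambda_1,\lambda_2\ge0$ define
$$\hat\beta=\Big(1+\frac{\lambda_2}n\Big)\arg\min_{\beta\in\mathcal C_3}\Big\{n^2\bar g_3(\beta)'W_n\bar g_3(\beta)+\lambda_2\|\beta\|^2+\lambda_1\sum_{j=1}^p\hat w_j|\beta_j|\Big\}.\tag{2}$$

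An infinite weight always imposes $\beta_j=0$. Ties may be broken in any measurable way. If a required set is empty or a required matrix is singular, set $\hat\beta=0$.

Criterion (2) has the form used by Caner and Zhang (2014), with different weights $\hat w_j$ and $W_n$. The selection is carried out by (1), and the penalties in (2) leave it unchanged asymptotically. The overidentification test discards distant models. The score test then detects omitted coefficients that are too small to affect the overidentification test.

**Assumptions.** Let $K\ge1$ be a sequence, let $C_0$ be a constant, and put $\delta=\sqrt{(q+s\log(np))/n}$.

1. The function $g(x,\cdot)$ is continuously differentiable. For all $\beta,b\in B_{2s}$, unit $u\in\mathbb R^q$ and $2s$-sparse unit $v\in\mathbb R^p$:

   (i) $\|u'g(X,\beta_0)\|_{\psi_1}\le K$, $\|u'D(X,\beta)v\|_{\psi_1}\le K$ and $u'\Omega u\ge1/K$.

   (ii) $\|u'\{D(X,\beta)-D(X,b)\}v\|_{L^2}\le K\|\beta-b\|$.

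   (iii) $\|D(X,\beta)-D(X,b)\|_*\le\Lambda(X)\|\beta-b\|$, where $E\Lambda(X)\le n^{C_0}$.

2. For every $\beta\in B_s$, with $h=\beta-\beta_0$,
$$\|m(\beta)\|\ge\min\{\|h\|/K,\ 3M\delta(1+\|h\|)\}.\tag{3}$$

3. (i) $K^l/M\to0$ for every fixed $l>0$.

   (ii) $M^3\delta\to0$ and $Ms/\sqrt n\to0$.

   (iii) $\eta\ge M^2\sqrt{\log p/n}$.

   (iv) $M\sqrt{ns}\,(\lambda_2/n+\lambda_1\eta^{-\gamma}/n^2)=O(1)$.

Assumption 1 asks for lighter tails and more smoothness than Caner and Zhang do. In return, we prove the convergence of the Jacobian and the weight matrix, which they assume.

Assumption 2 replaces their rank condition. It compares only $\beta_0$ with other points of $B_s$, so other pairs of sparse vectors may be observationally equivalent. The second term in (3) lets false models fit the moments almost to within sampling error. This is what allows $q$ to approach $q^*$.

In the leading case $K$ is bounded and $\|m(\beta)\|\ge\|h\|/K$ on $B_s$. A sufficiently slow $M$ then satisfies Assumption 3(i)–(iii) whenever
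$$q=o(n),\qquad s^2=o(n),\qquad s\log p=o(n),\qquad n\eta^2/\log p\to\infty.\tag{4}$$
The condition $s^2=o(n)$ is the usual barrier for nonlinear estimating equations without bias correction (Lin et al. 2024). Assumption 3(iv) makes the shrinkage bias negligible. It must be stronger than $\lambda_2=o(n)$, since the factor $1+\lambda_2/n$ moves the estimator by about $\lambda_2\beta_0/n$.

## 3 Asymptotics

The first theorem concerns the preliminary estimators. Put $H=\Omega^{-1}G$ and $r_n=3KM\sqrt{q/n}$.

**Theorem 1.** *Under Assumptions 1–3, the following hold w.p.a.1.*

*(i) For $k=1,3$, we have $\beta_0\in\mathcal C_k$, and every $\beta\in\mathcal C_k\cap B_s$ satisfies $\|\beta-\beta_0\|\le r_n$ and $\|m(\beta)\|\le\frac52M\delta$. In particular, $\tilde\beta\in B_s$ and $\|\tilde\beta-\beta_0\|\le r_n$.*

*(ii) $\|\hat G-G\|_*+\|\hat\Omega-\Omega\|+\|\hat H-H\|_*\le1/M$.*

**Remark.** The rate $r_n$ may tend to zero very slowly, and it may be far larger than $\eta$. Step 1 therefore need not find the true model.

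The next theorem is the oracle property.

**Theorem 2.** *Under Assumptions 1–3:*

*(i) (Consistency in selection) $P(\operatorname{sign}\hat\beta=\operatorname{sign}\beta_0\text{ and }\hat A=A)\to1$.*

*(ii) For every sequence of unit vectors $v\in\mathbb R^s$,*
$$\sqrt n\,v'\Sigma_A^{1/2}(\hat\beta_A-\beta_{0A})\xrightarrow{d}N(0,1).\tag{5}$$
*The same limit holds with $\hat\Sigma$ in place of $\Sigma_A$.*

**Remarks.** 1. The theorem concerns the estimator defined by Steps 1–4. No local solution has to be singled out by reference to the true support.

2. The limit is the efficient one for all $q$ moments, even when $q\gg\sqrt n$. The many-moment bias is absent because $\hat H$ is independent of the main block.

We now ask how many moments Assumption 2 requires. We work in the regime where, for a fixed $c>0$,
$$p\ge sn^c,\qquad s\le n^{1/2-c},\qquad \eta\le s^{-1/2},\qquad \rho:=n\eta^2/\log p\to\infty,\tag{6}$$
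and we put
$$q^*=s+\frac{2s\log(p/s)}{\log\rho}.$$
The bound $\eta\le s^{-1/2}$ is automatic if $\|\beta_0\|\le1$. Since $\eta$ is only a lower bound, it does not exclude larger coefficients.

Counting moments cannot ensure identification in every design, because moments may be redundant. We therefore draw the law of $X$ from a distribution $\pi$ over laws that share the true value $\beta_0$. Put $K_0=C_0(1+s\log p/q)^{C_0}$, with $C_0\ge1$. We call the design *generic* if Assumption 1 holds for $K=K_0$ with $\pi$-probability tending to one, and
$$\pi\big(\|m(\beta)\|\le t\|\beta-\beta_0\|\big)\le(K_0t)^q\qquad\text{for all }\beta\in B_s\setminus\{\beta_0\},\ t>0.\tag{7}$$
Condition (7) involves one $\beta$ at a time. It holds, for example, if
$$m(\beta)=m_0(\beta)+\sigma\Gamma(\beta-\beta_0),$$
where $m_0$ is any nonrandom function, $\sigma>0$ is fixed, and $\Gamma$ has iid $N(0,1/q)$ entries. To see this, multiply the maximum of the Gaussian density by the volume of the ball.

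**Theorem 3.** *Assume (6), a generic design, and $(1+\epsilon)q^*\le q=o(n)$ for a fixed $\epsilon>0$. Let $M=\min(\delta^{-1/4},\rho^\alpha)$ for a fixed $\alpha$ with $0<\alpha<\min\{c,\frac14,\frac{\epsilon}{2+2\epsilon}\}$, and let $\lambda_1,\lambda_2$ satisfy Assumption 3(iv). Then there are sets $\mathcal P_n$ of laws, with $\pi(\mathcal P_n)\to1$, such that Assumptions 1–3 hold along every sequence of laws in $\mathcal P_n$. Along these sequences $\hat\beta$ has the oracle property of Theorem 2.*

**Remarks.** 1. If $s=n^{1/5}$, $p=n^{1/2}$ and $\eta=s^{-1/2}$, then $q^*\sim1.75s$. Thus $1.8s$ moments suffice, although every $2s$-column submatrix of $G$ then has a nontrivial kernel.

2. If $s$ and $\eta$ are fixed and $p=n^\omega$, then $q^*\to s(1+2\omega)$. One overidentifying restriction, $q=s+1$, suffices when $0<\omega<1/(2s)$.

3. If also $\rho\ge n^c$ and $q\le n^{1-c}$, the proof shows that $M=\exp\sqrt{\log n}$ works. This choice uses neither $s$ nor $\eta$.

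The last theorem shows that both ends of the range are sharp. It uses the minimum distance model
$$X\sim N(\mu(\beta_0),\Omega),\qquad g(X,\beta)=\mu(\beta)-X,\tag{8}$$
where $\mu$ is known and continuous. Call $\beta_0$ *$K$-regular* if $\|\mu(\beta_0)-\mu(0)\|\le K\|\beta_0\|$ and $\|\mu(\beta)-\mu(\beta_0)\|\ge\|\beta-\beta_0\|/K$ for all $\beta\in B$ supported in $A$. This says that the oracle's own problem is well conditioned.

**Theorem 4.** *Consider model (8).*

*(i) Assume (6), $\Omega=I_q$, and $q\le(1-\epsilon)q^*$ for a fixed $\epsilon\in(0,1)$. Draw $A$ uniformly among sets of size $s$, and draw the nonzero coefficients independently and uniformly from $[\eta,2\eta]$. For any $\mu$, any $K=\rho^{o(1)}$ and any estimator $\hat A$ of the support,*
$$P(\hat A=A\text{ and }\beta_0\text{ is }K\text{-regular})\to0 .$$

*(ii) Assume $\liminf q/n>0$ and $s=o(n)$. Fix $\beta^*$ with support $A$ and $\|\beta^*\|_\infty\le1$. Let $\mu(\beta)=\Gamma\beta$, where the singular values of $\Gamma_A$ are bounded away from zero. For any estimator, even one that knows $A$, there is a sequence $(\beta_0,\Omega)$ along which (5) fails for the first coordinate vector $v$. In this sequence $\beta_0$ is supported in $A$, $\|\beta_0-\beta^*\|=O(n^{-1/2})$, and the eigenvalues of $\Omega$ lie in $[1/9,9]$.*

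**Remarks.** 1. Part (i) covers every $\mu$, so well conditioned nonlinear moments in (8) cannot beat the generic threshold.

2. Let $\mu(\beta)=\Gamma\beta$ with iid $N(0,1/q)$ entries. This design is generic. If $q\ge(1+\epsilon)s$, then $\|\Gamma_A\|$ and the inverse of the smallest singular value of $\Gamma_A$ are $O_p(1)$, so $\beta_0$ is $\log\rho$-regular w.p.a.1. Hence the best probability of correct selection tends to zero for $(1+\epsilon)s\le q\le(1-\epsilon)q^*$, and to one for $(1+\epsilon)q^*\le q=o(n)$.

3. Part (ii) extends to all estimators the classical loss from estimating a dispersion matrix (Rao 1967).

## 4 Application

Consider the nonlinear simultaneous equations model
$$y=\phi(x_0+x'\beta_0)+\zeta,\qquad (x_0,x')'=\Pi'z+\nu,\qquad Ez\zeta=0 .$$
The link $\phi$ is known, and the coefficient on $x_0$ is set to one. There are $q$ instruments $z$. The errors $\zeta$ and $\nu$ may be dependent and heteroskedastic, so all regressors may be endogenous. The moment function is $g(X,\beta)=z\{\phi(x_0+x'\beta)-y\}$.

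Assume the following for a constant $C$:

- $1/C\le\phi'\le C$, $|\phi''|\le C$ and $\|\beta_0\|\le C$.
- $Ezz'=I_q$, and the eigenvalues of $E\zeta^2zz'$ are at least $1/C$.
- The variable $\zeta$ and all unit linear combinations of $z$ or of $\nu$ have sub-Gaussian norm at most $C$.
- The law of $(z,\nu,\zeta)$ does not depend on $\Pi$.

**Corollary.** *Let $\Pi=\Pi_0+\sigma\Gamma$, where $\Pi_0$ is nonrandom with $\|\Pi_0\|_*\le C$, $\sigma>0$ is fixed, and $\Gamma$ has iid $N(0,1/q)$ entries. Under (6) and $(1+\epsilon)q^*\le q=o(n)$, the design is generic. Hence the conclusion of Theorem 3 holds.*

The first stage is unknown and need not be sparse. In Remark 1 after Theorem 3 there are $n^{1/2}$ endogenous regressors, and about $1.8n^{1/5}$ instruments give correct selection and efficient inference. Theorem 4 is proved for model (8), and we do not claim that $q^*$ is necessary in each particular instrumental variables model.

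## 5 Conclusion

The oracle property in nonlinear GMM does not need the order condition $q\ge p$. For generic designs in regime (6), it holds from $(1+\epsilon)q^*$ moments up to $q=o(n)$, and neither end can be improved in general. Like other oracle results, ours needs a lower bound on the nonzero coefficients (Leeb and Pötscher 2005). Steps 1 and 3 search over subsets, and we do not know whether a polynomial-time estimator can reach $q^*$. Heavy tails and dependent data are not covered.

## Appendix

Constants $C$ depend only on the fixed constants in the assumptions. The symbol $\bar K$ denotes a quantity of the form $CK^C$. Both may change from line to line. By Assumption 3(i), $\bar K=o(M^l)$ for every $l>0$. Inequalities are asserted for large $n$. We use three published results.

**Bernstein's inequality** (Boucheron, Lugosi and Massart 2013, Theorem 2.10). Suppose $E|Z|^k\le k!\,\sigma^2b^{k-2}/2$ for all integers $k\ge2$. With probability at least $1-2e^{-x}$, the mean of $N$ iid copies is within $\sigma\sqrt{2x/N}+bx/N$ of $EZ$. If $\|Z\|_{\psi_1}\le K$, then $E|Z|^k\le2\,k!K^k$, so we may take $\sigma=2K$ and $b=K$.

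**Covariance bound** (Adamczak et al. 2011, Theorem 1). Let $Y_1,\dots,Y_N\in\mathbb R^d$ be independent, with $d\le N$. Suppose $\|Y_i\|\le(Nd)^{1/4}$ and $\|u'Y_i\|_{\psi_1}\le\psi$ for all unit $u$, where $\psi\ge1$. With probability at least $1-2e^{-\sqrt d/C}$,
$$\Big\|N^{-1}\sum_i(Y_iY_i'-EY_iY_i')\Big\|\le C\psi^2\sqrt{d/N}.$$

**Gaussian matrices** (Davidson and Szarek 2001, Theorem II.13). For $d\le N$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

Assumption 1 gives $\|\Omega\|\le4K^2$. It also gives $\|G(\beta)\|_*\le K$ and $\|G(\beta)-G(b)\|_*\le K\|\beta-b\|$ on $B_{2s}$. The segment joining $\beta,b\in B_s$ lies in $B_{2s}$, so integration along it yields
$$\begin{aligned}\|m(\beta)-m(b)\|&\le K\|\beta-b\|,\\ \|m(\beta)-m(b)-G(\beta-b)\|&\le K\max(\|\beta-\beta_0\|,\|b-\beta_0\|)\,\|\beta-b\|.\end{aligned}\tag{9}$$
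In the second line $G(\beta-b)$ is the product of the matrix $G$ with $\beta-b$.

**Lemma.** *Under Assumptions 1 and 3:*

*(i) W.p.a.1, $\sup_{\beta\in B_{2s}}\|\bar D_k(\beta)-G(\beta)\|_*\le M\delta$ for $k=1,2,3$.*

*(ii) Let $\mathcal U$ be a set of at most $L\le2p$ unit vectors, independent of block $I_3$. Let $\mathcal V$ be the set of $\beta$ supported in $A$ with $\|\beta-\beta_0\|\le n^{-1/6}$. Then*
$$\max_{u\in\mathcal U}\sup_{\beta\in\mathcal V}\|\{\bar D_3(\beta)-G(\beta)\}_A'u\|=O_p\big(K\sqrt{(s+\log L)/n}\big).$$

**Proof.** (i) Take an $n^{-C_0-1}$-net of $B_{2s}$. Take $1/4$-nets of the unit sphere of $\mathbb R^q$ and of the unit spheres of the coordinate subspaces of dimension $\min(2s,p)$. There are at most $\exp(Cn\delta^2)$ resulting triples $(\beta,u,v)$.

Each block has at least $n/M$ observations, and $M\delta^2\to0$. Bernstein's inequality and a union bound give, w.p.a.1,
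$$|u'\{\bar D_k(\beta)-G(\beta)\}v|\le CK\sqrt M\,\delta=o(M\delta)$$
for all these triples. Passing to all $u,v$ costs a factor 2. Passing to all $\beta$ adds $O_p(1/n)$, by Assumption 1(iii) and Markov's inequality.

(ii) Condition on $\mathcal U$. Let $v$ range over a $1/2$-net of the unit sphere of $\mathbb R^A$ with at most $5^s$ points. Since $s+\log L=o(n)$, Bernstein's inequality gives the claim at $\beta=\beta_0$.

For other $\beta\in\mathcal V$ put $Z=u'\{D(X,\beta)-D(X,\beta_0)\}v$ and $r=n^{-1/6}$. Then $\|Z\|_{L^2}\le Kr$ and $\|Z\|_{\psi_1}\le2K$. For $k\ge2$,
$$E|Z|^k\le\|Z\|_{L^2}(E|Z|^{2k-2})^{1/2}\le r\,k!\,(4K)^k .$$
Apply Bernstein's inequality over $u$, $v$ and an $n^{-C_0-1}$-net of $\mathcal V$, with $x=C(s\log n+\log L)$. W.p.a.1 all the centered averages of $Z$ are at most $CK(\sqrt{rx/n}+x/n)$ in absolute value. This has the claimed order, because $r\log n\to0$ and $s\log^2n=o(n)$. Passing to all of $\mathcal V$ again adds $O_p(1/n)$. Q.E.D.

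On the event in part (i), for all $\beta,b\in B_s$,
$$\|\bar g_k(\beta)-\bar g_k(b)-m(\beta)+m(b)\|\le M\delta\|\beta-b\|.\tag{10}$$

### Proof of Theorem 1

(i) We have $E\|\bar g_k(\beta_0)\|^2\le4K^2Mq/n$, so $P(\beta_0\notin\mathcal C_k)\le4K^2/M\to0$. Let $\beta\in\mathcal C_k\cap B_s$ and $h=\beta-\beta_0$. By (10),
$$\|m(\beta)\|\le2M\sqrt{q/n}+M\delta\|h\|<3M\delta(1+\|h\|).$$
Hence (3) forces $\|h\|/K\le\|m(\beta)\|$. Since $KM\delta\to0$, we obtain $\|h\|\le r_n$. Also $r_n\le3KM\delta=o(K/M^2)$, so $\|m(\beta)\|\le\frac52M\delta$.

(ii) The Lemma and part (i) give $\|\hat G-G\|_*\le M\delta+Kr_n\le\bar K/M^2$.

Condition on block $I_1$, with $\tilde\beta\in B_s$ and $\|\tilde\beta-\beta_0\|\le r_n$. Let $Y=g(X,\tilde\beta)$ for an independent $X$. Integrating the derivative gives $\|u'\{Y-g(X,\beta_0)\}\|_{\psi_1}\le Kr_n$ for unit $u$. Therefore $\|u'Y\|_{\psi_1}\le2K$ and $\|EYY'-\Omega\|\le CK^2r_n$. The bias from truncation satisfies
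$$E(u'Y)^21\{\|Y\|^4>n_0q\}\le\frac{E(u'Y)^2\|Y\|^2}{\sqrt{n_0q}}\le CK^4\sqrt{q/n_0}.$$

Pad the truncated vectors with zeros to dimension $d=q+\lceil\log n\rceil$. Then $d\to\infty$ and $d/n_0\le2M\delta^2\to0$. By the covariance bound, $\hat\Omega$ is w.p.a.1 within $CK^2\sqrt M\delta$ of its conditional mean. Altogether $\|\hat\Omega-\Omega\|\le\bar K/M^2$. Since $\|\Omega^{-1}\|\le K$, it follows that $\hat\Omega$ is invertible and $\|\hat H-H\|_*\le\bar K/M^2$. Q.E.D.

### Proof of Theorem 2

We work on the events of Theorem 1 and part (i) of the Lemma. Put $\xi=\bar g_3(\beta_0)$ and $\Sigma=G'\Omega^{-1}G$. Letting $h\to0$ in (3) along vectors supported in $A$ shows that the smallest singular value of $G_A$ is at least $1/K$. Hence $s\le q$ and $\|\Sigma_A^{-1}\|\le\bar K$.

Let $\beta,b\in B_s$ lie within $r_n$ of $\beta_0$, and let $U$ be any set of at most $2s$ indices. By (9), (10) and Theorem 1(ii),
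$$\|\{S(\beta)-S(b)-\Sigma(\beta-b)\}_U\|\le(\bar K/M)\|\beta-b\|.\tag{11}$$

*The oracle root.* Identify $\mathbb R^A$ with the vectors supported in $A$. By (11), the map
$$\Phi(h)=h-\Sigma_A^{-1}S_A(\beta_0+h)$$
is $1/2$-Lipschitz on the ball $\|h\|\le r_n$ of $\mathbb R^A$. Since $\hat H$ is independent of $\xi$, a conditional second moment bound gives
$$\|\Phi(0)\|=\|\Sigma_A^{-1}\hat H_A'\xi\|=O_p(\bar K\sqrt{s/n})=o_p(r_n).$$
So w.p.a.1 $\Phi$ maps the ball into itself and has a fixed point $h^o$, with $\|h^o\|\le2\|\Phi(0)\|$. The point $\beta^o=\beta_0+h^o$ satisfies
$$S_A(\beta^o)=0,\qquad\|h^o\|=O_p(\bar K\sqrt{s/n}).\tag{12}$$
Assumption 3(ii) gives $M\sqrt{s/n}\le(s/n)^{1/3}\le n^{-1/6}$, so $\beta^o\in\mathcal V$ w.p.a.1.

*The oracle root solves (1).* Write $\bar g_3(\beta^o)=\xi+Gh^o+R$, where
$$R=m(\beta^o)-Gh^o+\int_0^1\{\bar D_3(\beta_0+th^o)-G(\beta_0+th^o)\}h^o\,dt .$$
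For any $\mathcal U$ as in the Lemma, (9) and (12) give
$$\max_{u\in\mathcal U}|u'R|=O_p\big(\bar K\sqrt{s(s+\log L)}/n\big).\tag{13}$$

Let $J=\hat H_A'G_A$. Then $\|J-\Sigma_A\|\le K/M$ and $\|J^{-1}\|\le\bar K$. The equation $S_A(\beta^o)=0$ yields
$$h^o_A=-J^{-1}\hat H_A'(\xi+R),\qquad S(\beta^o)=\hat H'(I-G_AJ^{-1}\hat H_A')(\xi+R).\tag{14}$$
Each of these $s+p$ coordinates has the form $u'(\xi+R)$, where $\|u\|\le\bar K$ and $u$ depends only on blocks $I_1,I_2$. Apply Bernstein's inequality to the terms $u'\xi$, and (13) with $L=2p$ to the terms $u'R$. Since $s^2=o(n)$, the largest coordinate is $O_p(\bar K\sqrt{\log p/n})$. Thus w.p.a.1
$$\|h^o\|_\infty\le\tau,\qquad\|S(\beta^o)\|_\infty\le\tau.\tag{15}$$

Also $\|\bar g_3(\beta^o)\|\le\|\xi\|+2K\|h^o\|=O_p(\bar K\sqrt{q/n})$, so $\beta^o\in\mathcal C_3$ w.p.a.1. Hence $\beta^o$ solves (1). Since $\eta\ge M\tau$, it has the signs of $\beta_0$, and $|\beta^o_j|\ge\eta/2$ on $A$.

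*Uniqueness.* Let $\beta$ solve (1) with support $T$, where $|T|\le s$. By Theorem 1, $\|\beta-\beta_0\|\le r_n$. Put $w=\beta-\beta^o$ and $k=|A\setminus T|$, so that $|T\setminus A|\le k$. On $A\setminus T$ we have $|w_j|\ge M\tau/2$. Therefore
$$\tau\sqrt k\le2\|w\|/M.\tag{16}$$

On $A\cap T$, both $S_j(\beta)$ and $S_j(\beta^o)$ vanish. At each of the at most $2k$ other indices of $A\cup T$, one of them vanishes and the other is at most $\tau$ in absolute value. So $|w'\{S(\beta)-S(\beta^o)\}|\le\tau\sqrt{2k}\|w\|$. With (11) and (16), this gives
$$\|Gw\|^2\le\|\Omega\|\,w'\Sigma w\le(\bar K/M)\|w\|^2.\tag{17}$$

We have no lower bound for $G$ on general $2s$-sparse vectors, so we move $w$ to a direction that (3) controls. Let $e$ equal $h^o$ on $A\setminus T$ and zero elsewhere, and put
$$b=\beta_0+w+e=\beta-(h^o-e).$$
Then $b$ is supported in $T$ and lies within $2r_n$ of $\beta_0$, so $b\in B_s$. By Theorem 1, (9) and (12), w.p.a.1 and for all such $\beta$,
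$$\|m(b)\|\le\tfrac52M\delta+K\|h^o\|<3M\delta .$$
Now (3) gives $\|m(b)\|\ge\|w+e\|/K$, and (9) gives $\|Gw+Ge\|\ge\|w+e\|/(2K)$. By (15) and (16), $\|e\|\le2\|w\|/M$. Hence $\|Gw\|\ge\|w\|/(4K)$. This contradicts (17) unless $w=0$. So $\check\beta=\beta^o$ and $\hat A=A$ w.p.a.1.

*The penalized step.* On this event $\hat\Sigma$ equals $\tilde\Sigma:=\hat G_A'\hat H_A$. This matrix depends only on blocks $I_1,I_2$, and $\|\tilde\Sigma-\Sigma_A\|\le\bar K/M$.

The minimum in (2) is taken over a compact set that contains $\beta^o$. Let $b$ be a minimizer. It is supported in $A$ and lies within $r_n$ of $\beta_0$, so (11) gives $\|S_A(b)\|\ge\|b-\beta^o\|/\bar K$. Comparing the criterion at $b$ and at $\beta^o$,
$$n^2\|b-\beta^o\|^2/\bar K\le n^2S_A(b)'\tilde\Sigma^{-1}S_A(b)\le\sqrt s\,\{2a\lambda_2+\lambda_1(\eta/2)^{-\gamma}\}\|b-\beta^o\| .$$
Moreover $\|\hat\beta-b\|\le a\sqrt s\lambda_2/n$. Assumption 3(iv) therefore gives
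$$\|\hat\beta-\beta^o\|\le\bar K/(M\sqrt n).\tag{18}$$
The right side is less than $\eta/2$, which proves (i).

*The limit law.* Let $Q$ be either $\Sigma_A$ or $\tilde\Sigma$, and put
$$\hat u=\hat H_A(J')^{-1}Q^{1/2}v,\qquad u_0=H_A\Sigma_A^{-1/2}v .$$
Then $u_0'\Omega u_0=1$. Since $\|Q^{1/2}-\Sigma_A^{1/2}\|\le\|Q-\Sigma_A\|^{1/2}$, we have $\|\hat u-u_0\|\le\bar K/\sqrt M$. By (14) and (18),
$$\sqrt n\,v'Q^{1/2}(\hat\beta_A-\beta_{0A})=-\sqrt n\,u_0'\xi-\sqrt n(\hat u-u_0)'\xi-\sqrt n\,\hat u'R+o_p(1).$$
Given blocks $I_1,I_2$, the second term has mean zero and variance at most $\bar K/M$. The third term is $O_p(\bar Ks/\sqrt n)=o_p(1)$, by (13) with $L=1$. For the first term, $|I_3|/n\to1$ and $E|u_0'g(X,\beta_0)|^3/\sqrt n\le\bar K/\sqrt n\to0$. Lyapunov's theorem completes the proof. Q.E.D.

### Proof of Theorem 3

Condition (6) implies
$$\log\rho\le\log n\le\log(np)\le C\log(p/s),\qquad \frac{s\log p}n=\frac{s\eta^2}\rho\le\frac1\rho.\tag{19}$$
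The condition $q\ge(1+\epsilon)q^*$ implies
$$\frac q{q-s}\le C,\qquad q-s\ge(1+\epsilon)\frac{2s\log(p/s)}{\log\rho}.\tag{20}$$
Let $\mathcal E$ be the event that Assumption 1 holds with $K_0$. On $\mathcal E$, (9) holds with $K_0$. Write $h=\beta-\beta_0$.

*One support and one shell.* Fix a set $T$ of size $s$, a radius $r>0$ and $t\in(0,1]$. Consider the points $\beta\in B$ supported in $T$ with $r\le\|h\|\le2r$. They lie in an $s$-dimensional ball of radius $2r$. Hence they have a nonrandom $(tr/K_0)$-net, chosen from among them, with at most $(5K_0/t)^s$ elements.

If $\mathcal E$ holds and one of these points has $\|m(\beta)\|\le t\|h\|$, then some net point $b$ has $\|m(b)\|\le3tr\le3t\|b-\beta_0\|$. By (7), this has probability at most
$$(5K_0/t)^s(3K_0t)^q\le(15K_0^2)^q\,t^{q-s}.\tag{21}$$

*All supports and shells.* At most $2^s(p/s)^ks^k/k!$ sets $T$ have $|A\setminus T|=k$. The range $\|h\|\ge1/n$ is covered by $C\log n$ dyadic shells. Define
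$$\kappa=\{(90K_0^2)^q\log^2n\}^{-1/(q-s)},\qquad t_k=\kappa\,(p/s)^{-k/(q-s)} .$$
Sum (21), with $t=t_k$, over all supports and shells. The total is at most
$$C\log n\,(2e)^s(15K_0^2)^q\kappa^{q-s}\le C/\log n .$$
So there is a set $\mathcal P_n\subset\mathcal E$ with $\pi(\mathcal P_n)\to1$ on which the following holds. If $\beta\in B$ is supported in a set $T$ of size $s$, $k=|A\setminus T|$ and $\|h\|\ge1/n$, then
$$\|m(\beta)\|\ge t_k\|h\|,\qquad\|h\|\ge\eta\sqrt k.\tag{22}$$

By (19) and (20), $\log K_0=O(\log\log\rho)$ and $\log\log n/(q-s)=o(\log\rho)$. Consequently
$$\kappa=\rho^{-o(1)},\qquad t_k\ge\kappa\,\rho^{-k/\{2s(1+\epsilon)\}}.\tag{23}$$

Suppose $\beta\in B_s$ and $0<\|h\|<1/n$. Then $\beta$ has support $A$, because $\eta>1/n$. Apply (22) with $k=0$ to $\beta_0+h/(n\|h\|)$, and then apply (9) twice. This gives
$$\|m(\beta)\|\ge(\kappa-2K_0/n)\|h\|\ge\kappa\|h\|/2 .$$

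*Verification of the assumptions.* Take $K=\max(K_0,C_1/\kappa)$ for a large constant $C_1$. Assumption 1 holds on $\mathcal P_n$, and (3) holds for $\|h\|<1/n$. By (19) and $q=o(n)$, we have $\delta\to0$ and $M\to\infty$. Assumptions 3(ii) and 3(iii) follow from
$$M^3\delta\le\delta^{1/4},\qquad Ms/\sqrt n\le n^{\alpha-c},\qquad M^4\le\rho .$$
It remains to check Assumption 3(i), and (3) for $\|h\|\ge1/n$. We split the sample sizes into two cases.

Suppose $q\ge s\log p$. Then $K_0$ and $1/\kappa$ are bounded, and $t_k\ge\kappa/C$ for all $k$. Thus $K$ is bounded, and (22) gives $\|m(\beta)\|\ge\|h\|/K$.

Suppose $q<s\log p$. Then $\delta\le C\eta\sqrt{s/\rho}\le C\rho^{-1/2}$. So $M$ is at least a fixed positive power of $\rho$, while $K=\rho^{o(1)}$. This gives Assumption 3(i).

If $k\le s/\log\rho$, then $t_k\ge\kappa e^{-1/2}\ge1/K$ by (23). If $k>s/\log\rho$, then (22) and $\eta\sqrt s\le1$ give
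$$3M\delta\,(1+1/\|h\|)\le C\rho^{\alpha-1/2}\sqrt{\log\rho}\le\kappa\rho^{-1/(2+2\epsilon)}\le t_k .$$
The middle inequality uses $\alpha<\epsilon/(2+2\epsilon)$. So (3) holds for every $k$.

Finally, $K$ is always bounded by a power of $\log n$. If $\rho\ge n^c$ and $q\le n^{1-c}$, then $\exp\sqrt{\log n}$ is smaller than the $M$ used above and still dominates every power of $K$. This proves Remark 3. Q.E.D.

### Proof of Theorem 4

(i) We may assume that $\mu(0)=0$ and, by enlarging $K$, that $K\to\infty$. Let $\bar X$ be the sample mean and $Y=\sqrt n\bar X$. Let $\hat b$ minimize $\|\bar X-\mu(b)\|$ over $b\in B$ supported in $\hat A$.

With probability at least $1-K^{-2}$, we have $\|\bar X-\mu(\beta_0)\|\le K\sqrt{q/n}$. If in addition $\hat A=A$ and $\beta_0$ is $K$-regular, then
$$\hat A=A,\qquad\|\hat b-\beta_0\|\le2K^2\sqrt{q/n},\qquad\|Y\|\le K(\sqrt q+2\eta\sqrt{ns}).\tag{24}$$
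It suffices to show that (24) has vanishing probability.

Condition on the residuals $X_i-\bar X$ and on any randomization. These are independent of $(\beta_0,Y)$, and $(\hat A,\hat b)$ becomes a function of $Y$. The density of $Y$ given $\beta_0$ is at most one. The prior density on each support is at most $(s/p)^s\eta^{-s}$. A ball of radius $r$ in $\mathbb R^d$ has volume at most $(Cr/\sqrt d)^d$.

Integrate first over $\beta_0$ and then over $Y$. With $z^2=ns\eta^2/q=\rho s\log p/q$, the probability of (24) is at most
$$\{CK(1+2z)\}^q\,(CK^2/z)^s\,(s/p)^s .$$
By (19), $q+s\le2q^*\le Cs\log(p/s)/\log\rho$. Hence $z\to\infty$, and $(CK^2)^{q+s}=(p/s)^{o(s)}$. The bound is therefore at most
$$z^{q-s}\,(p/s)^{-s+o(s)} .$$

If $q\le s$, this tends to zero. Otherwise put $d=q-s$, and note that
$$d\le d_1:=(1-\epsilon)\,2s\log(p/s)/\log\rho .$$
The function $d\mapsto d\log(\rho s\log p/d)$ increases on $(0,d_1]$. Therefore
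$$z^d\le(\rho s\log p/d)^{d/2}\le(C\rho\log\rho)^{d_1/2}=(p/s)^{(1-\epsilon+o(1))s},$$
and the bound again tends to zero.

(ii) Put $d=q-s$ and $V=(\Gamma_A'\Gamma_A)^{1/2}$. Complete the columns of $\Gamma_AV^{-1}$ to an orthonormal basis. In this basis $X_i$ has mean $(\theta',0')'$, where $\theta=V\beta_{0A}$.

Let $v$ be the first coordinate vector of $\mathbb R^s$. For $t\in\mathbb R$ and $b\in\mathbb R^d$, take
$$\theta=V\beta^*_A+tv/\sqrt n,\qquad \Omega=LL',\qquad L=\begin{pmatrix}I_s&vb'\\0&I_d\end{pmatrix}.$$
Then $\Sigma_A=V^2$, and the eigenvalues of $\Omega$ lie in $[1/9,9]$ when $\|b\|\le2$. The left side of (5) equals $\hat t-t$, where $\hat t=\sqrt n\,v'V(\hat\beta_A-\beta_A^*)$ is a statistic.

Give $t$ and $b$ independent priors $N(0,\sigma^2)$ and $N(0,I_d/d)$. Let $W$ be the $n\times d$ matrix of the last $d$ coordinates of the data. It is standard Gaussian. Given $W$ and $t$, the vector of first coordinates, minus a known constant, has law
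$$N(t\mathbf 1/\sqrt n,\ I_n+Q),\qquad Q=WW'/d .$$
The remaining coordinates carry no information about $(t,b)$. The posterior of $t$ is thus normal with precision $\sigma^{-2}+n^{-1}\mathbf 1'(I_n+Q)^{-1}\mathbf 1$.

Since $\liminf d/n>0$, we have $\|Q\|\le C$ w.p.a.1. Also $n^{-1}\mathbf 1'Q\mathbf 1$ is distributed as $\chi^2_d/d$, which tends to one in probability. The inequality $(I_n+Q)^{-1}\preceq I_n-Q/(1+\|Q\|)$ gives a constant $c_1>0$ such that, w.p.a.1,
$$n^{-1}\mathbf 1'(I_n+Q)^{-1}\mathbf 1\le1-2c_1 .$$
Choose $\sigma^{-2}=c_1$. With $Z$ standard normal, the prior average of the coverage probability satisfies
$$\limsup_nP(|\hat t-t|\le1)\le P(|Z|\le\sqrt{1-c_1})<P(|Z|\le1).$$

For a large constant $t_0$, the limiting prior probability of $\{|t|\le t_0,\ \|b\|\le2\}$ is as close to one as we wish. Conditioning the prior on this set therefore keeps the limit superior strictly below $P(|Z|\le1)$. For each $n$, choose a point of the set whose coverage is at most the conditional average. Along this sequence (5) fails. Q.E.D.
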